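# Lingering on General Interference Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Simatos, Bouman and Borst showed that aggressive queue-based random access can suffer from a *lingering effect*, which makes the mean backlog grow as $1/(1-\rho)^2$ instead of $1/(1-\rho)$ as the load $\rho$ tends to one. They treated a slotted model on a complete bipartite graph, and conjectured that the effect occurs on non-complete graphs in general, under some algebraic condition on the arrival rates.

We formulate and prove this conjecture for the continuous-time model with Poisson arrivals, exponential transmissions, constant activation rates and a release probability that is $O(1/x)$ at queue length $x$. The condition is that the positive arrival rates make a maximal family of capacity constraints tight. On every connected non-complete graph, the network is then either unstable or has a mean backlog of order at least $1/(1-\rho)^2$, up to a logarithmic factor.

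On connected cographs (graphs with no induced four-node path) we find the exact order in every direction. It is $1/(1-\rho)$ if the most heavily loaded clique is unique, and $1/(1-\rho)^2$ otherwise. This dichotomy fails for some rules on the four-node path.

## 1. Introduction

Random-access algorithms can match the throughput of the centralized MaxWeight algorithm [15] with little or no coordination [10, 12]. The queue-based rules known to do so give up the medium often, and this is expensive. If a node with $x$ packets releases the medium with probability $\psi(x)$, for a convex decreasing $\psi$, then the backlog is at least $\psi^{-1}(K(1-\rho))$ for a constant $K$ [2]. Linear growth in $1/(1-\rho)$ therefore calls for an *aggressive* rule, with $\psi(x)=O(1/x)$. The extreme case is random capture [6], in which a node transmits until it is empty.

Two objections to aggressive rules are known. Ghaderi, Borst and Whiting [8] showed that they can lose throughput on some graphs. Simatos, Bouman and Borst [13] found a subtler defect, present even when no throughput is lost. In their model two symmetric groups of queues take turns. The queues of a group do not empty at quite the same time, so some of them idle while the others finish. For random capture they proved that this lingering makes the backlog quadratic in $1/(1-\rho)$.

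The last section of [13] conjectures that lingering can occur on any non-complete interference graph, provided the arrival rates satisfy some algebraic condition. It asks for a precise formulation and for a proof. To our knowledge both questions have remained open.

The closest other results concern special topologies. Castiel et al. [3] obtained a heavy-traffic limit for slowly decaying rules on complete graphs. For signalized intersections, Newell and Osuna [11] used approximations to study the cost of holding a green light until two opposite flows have cleared. Boon et al. [1] derived linear scaling when each group of flows has a strictly dominant member.

This paper identifies the algebraic condition as a tie between capacity constraints. Its main result is a nearly quadratic lower bound for every connected non-complete graph and every aggressive rule, whenever the set of tight constraints is maximal. The bound includes the possibility of instability, which by [8] cannot be ruled out in general. On cographs, a class that contains all complete multipartite graphs, we prove matching upper and lower bounds. There, lingering occurs exactly when complete resource pooling, in the sense of [14], fails.

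Section 2 gives an example and Section 3 defines the model. Section 4 states the results. Section 5 develops the tools for the lower bounds, Section 6 treats general graphs, and Section 7 treats cographs. Section 8 discusses what remains open.

## 2. Illustrative example

Consider two triangles $\{v,a_1,a_2\}$ and $\{v,b_1,b_2\}$ that share the node $v$ and carry the same load $1-\varepsilon$. Suppose the queues are of order $q$. When $v$ falls silent, $a_1$ and $a_2$ take turns, and so do $b_1$ and $b_2$.

Unlike in [13], a node that empties wastes nothing, because its partner takes over. However, $v$ can only return when *both* pairs are between two turns. Each pair changes turns about $\log q$ times before it runs dry, and the two pairs are out of step by a random amount of order $\sqrt q$. Their changes of turn therefore almost never coincide. One pair runs dry and then waits about $\sqrt q$ time units for the other.

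A fraction $1/\sqrt q$ of the time is thus lost. Only a fraction $\varepsilon$ can be spared, so $q$ must be of order $1/\varepsilon^2$.

On a general graph this reasoning meets two obstacles. Other nodes may couple the two sides and bring them into step. Moreover, one side may change its schedule so often that the other never has to wait. Section 6 shows that a maximal set of tight constraints excludes both.

## 3. Model description

### 3.1 Informal description

We use the model of [2, 8], with constant activation rates and unit transmission rates. The interference graph $G$ is connected, and its vertex set $V$ has $n\ge2$ nodes. Packets arrive at node $i$ as a Poisson process of rate $\lambda_i$.

A node is *free* if neither it nor any of its neighbors is active. A free non-empty node $i$ activates at rate $\nu_i>0$. An active node completes transmissions at rate 1. After a transmission that leaves $x$ packets, it *releases* the medium with probability $\psi(x)$, where $\psi(0)=1$.

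### 3.2 Parameters

The rule $\psi$ is *aggressive* if
$$\bar\psi=\sup_{x\ge0}\,(1+x)\psi(x)<\infty .$$
This covers $\psi(x)=(1+x)^{-\beta}$ for all $\beta\in[1,\infty]$. Except in Corollary 4.1, $\psi$ is always aggressive.

The capacity region $\Lambda$ is the convex hull of the indicator vectors $1_S$ of the independent sets $S$. A *direction* is a boundary point $\lambda^*$ of $\Lambda$ whose coordinates are all positive. We take $\lambda=\rho\lambda^*$ and let $\varepsilon=1-\rho$ tend to 0.

A clique $C$ is *tight* if $\sum_{i\in C}\lambda_i^*=1$. A tight clique is maximal, because $\lambda^*$ is positive.

### 3.3 Formal description

The queue lengths $Q$ and the activity vector $\sigma$ form an irreducible Markov chain on the states in which active nodes are non-empty. If it is positive recurrent, let $\pi$ be its stationary law and let
$$\mathcal B=\mathbb E_\pi\|Q\|,\qquad \|Q\|=\textstyle\sum_iQ_i .$$
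Otherwise let $\mathcal B=\infty$.

Each node is driven by its own independent clocks and coins. The *isolated network* on $X\subset V$ is the same model on the subgraph induced by $X$, driven by the same clocks and coins.

### 3.4 Additional notation

Write $Q_S=\sum_{i\in S}Q_i$ and $\lambda(S)=\sum_{i\in S}\lambda_i$. A clique $S$ is *idle* if it has no active node, and $Y_S(t)$ is its idle time in $[0,t]$. The process
$$\xi_i(t)=Q_i(t)-Q_i(0)-\lambda_it+\int_0^t\sigma_i(u)\,du$$
is a martingale, and for every clique $S$,
$$Q_S(t)=Q_S(0)-(1-\lambda(S))t+Y_S(t)+\sum_{i\in S}\xi_i(t).\tag{1}$$
Since $\xi_i$ makes unit jumps at rate at most 2, the usual martingale inequalities give, for $\delta>0$,
$$\big\|\sup_{u\le t}|\xi_i(u)|\big\|_2\le K\sqrt t,\qquad \mathbb P\big(\exists u:|\xi_i(u)|\ge x+\delta u\big)\le2e^{-c_\delta x}.\tag{2}$$

The positive constants $c$ and $K$ may change from line to line. They may depend on $G,\lambda^*,\nu$ and $\psi$, but not on $\varepsilon$ or on the initial state. The terms "with high probability" (w.h.p.) and $o(1)$ refer to a scale $q$ or $N$ tending to infinity, uniformly in small $\varepsilon$ and in the initial states considered.

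## 4. Overview of main results

### 4.1 The algebraic condition

Let $F$ be the smallest face of $\Lambda$ that contains $\lambda^*$. We call $\lambda^*$ *fully tied* if no proper face of $F$ contains a vector with all coordinates positive. In words, no further capacity constraint can be made tight without switching off a node.

Every graph has fully tied directions: take a positive vector in a face of smallest dimension among those that contain one. On a connected bipartite graph, the direction equal to $p\in(0,1)$ on one side and $1-p$ on the other is fully tied. This includes the symmetric load of [13] and uniform load on lines, trees and grids. For an input-queued switch, every positive doubly stochastic matrix is fully tied.

### 4.2 Main results

The first result is the conjecture of [13].

**Main result 1.** *Let $G$ be connected and not complete, let $\psi$ be aggressive, and let $\lambda^*$ be fully tied. Then for all small $\varepsilon$,*
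$$\mathcal B\ \ge\ \frac{c}{\varepsilon^{2}\,(\log(1/\varepsilon))^{12n+6}} .$$

Often a single tie is enough, and the logarithm can then be dropped. The next result applies, for instance, to any two adjacent tight edges.

**Main result 2.** *Let $\psi$ be aggressive with $\sum_x\psi(x)<\infty$. If two tight cliques $C$ and $C'$ intersect and $|C\setminus C'|=1$, then $\mathcal B\ge c/\varepsilon^2$ for all small $\varepsilon$.*

A *cograph* is a graph with no induced path on four nodes. Cographs are perfect [5], and for perfect graphs $\Lambda$ is defined by the non-negativity and clique constraints [4]. Every direction therefore has a tight clique. It has exactly one if and only if $\lambda^*$ lies on a single facet of $\Lambda$, which is the complete resource pooling condition.

**Main result 3.** *Let $G$ be a connected cograph, let $\psi$ be aggressive, and let $\lambda^*$ be any direction. As $\varepsilon\to0$,*
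$$\mathcal B=\Theta(1/\varepsilon)\ \text{ if exactly one clique is tight,}\qquad \mathcal B=\Theta(1/\varepsilon^2)\ \text{ otherwise.}$$

By the last result, this statement holds for no larger class of graphs that is closed under taking connected induced subgraphs.

**Main result 4.** *Let $G$ be the path $1-2-3-4$, and let $\psi(x)=(1+x)^{-\beta}$ with $1<\beta<2$. If the edge $\{2,3\}$ is tight, then $\mathcal B\ge c\,\varepsilon^{-1/(\beta-1)}$ for all small $\varepsilon$, even if no other edge is tight.*

Together, Main results 1 and 3 determine when linear growth holds in all directions.

**Corollary 4.1.** *Let $G$ be connected and $\psi$ non-increasing. Then $\mathcal B=O(1/\varepsilon)$ in every direction if and only if $G$ is complete and $\psi$ is aggressive.*

## 5. Preliminary estimates

### 5.1 Holding the medium

We will repeatedly use the following *capture property*. If node $i$ is active and $Q_i\ge4t$, then with probability at least $c$ it stays active for $t$ time units and sends at most $2t$ packets. This event depends only on the clocks and coins of $i$.

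For $t\le\bar\psi$ it suffices that no transmission is completed. For $t>\bar\psi$, the transmission clock rings at most $2t$ times with probability at least $1/2$, and each ring then causes a release with probability at most $\bar\psi/(2t)$.

The property extends to a free node with $Q_i\ge4t>0$. Indeed, with probability at least $c$ the next transition is its activation and occurs within one time unit.

**Lemma 5.1.** *For a clique $S$ and bounded stopping times $T_1\le T_2$,*
$$\mathbb E\int_{T_1}^{T_2}1\{\text{all nodes of $S$ are free}\}\,du\ \le\ K+K\,\mathbb E\int_{T_1}^{T_2}\frac{du}{1+Q_S(u)} .$$

*Proof.* Let $g=\sum_{i\in S}\sigma_iQ_i/(1+Q_S)\in[0,1]$. An arrival or a transmission changes $g$ by at most $1/(1+Q_S)$. A release by $i$ occurs at rate at most $\bar\psi/Q_i$ and lowers $g$ by at most a further $Q_i/(1+Q_S)$. Activations do not lower $g$, and when all of $S$ is free they contribute a drift of at least $cQ_S/(1+Q_S)$. The drift of $g$ is therefore at least $c\,1\{\text{all of $S$ is free}\}-K/(1+Q_S)$, and Dynkin's formula gives the claim. ∎

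### 5.2 From lost time to backlog

Let $w\ge0$ satisfy $w\cdot x\le1$ on $\Lambda$ and $w\cdot\lambda^*=1$. An independent set $S$ is *efficient* if $w\cdot1_S=1$. Time during which the active set is not efficient is *lost*, and $Y(t)$ denotes the lost time in $[0,t]$. Since $\pi(\sigma_i=1)=\lambda_i$, we have $\mathbb E_\pi[w\cdot\sigma]=1-\varepsilon$, and so
$$\mathbb E_\pi Y(t)\le K\varepsilon t.\tag{3}$$
For a single clique this is the starting point of [2]. In the rest of this subsection, the support $D$ of $w$ induces a connected subgraph.

**Lemma 5.2.** *There is a constant $K_1$ such that, if $j\in D$ and $Q_D(0)\le N$, then w.h.p. either $j$ is active at some time in $[0,K_1N]$ or $Y(K_1N)\ge N$.*

*Proof.* If $j$ is inactive throughout $[0,t]$, then
$$w_j(\lambda_jt+\xi_j(t))\le w\cdot Q(t)\le N+Y(t)+w\cdot\xi(t).$$
Take $t=K_1N$ with $K_1$ large and use (2). ∎

**Proposition 5.3.** *Fix $v\in D$, $\kappa\in(0,1)$ and $a\ge0$, and let $\ell(q)=q^\kappa(\log q)^{-a}$. Suppose that for every $b$ there are $c_b,K_b>0$ such that, for large $q$ and small $\varepsilon$,*
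$$\mathbb EY(K_bq)\ge c_b\,\ell(q)$$
*from every state in which $v$ is active, $Q_v\ge q$ and $Q_D\le bq$. Then $\mathcal B\ge c\,[\varepsilon\log^a(1/\varepsilon)]^{-1/(1-\kappa)}$.*

*Proof.* We may assume that $\pi$ exists. Start from a state with $N\le Q_D<2N$, for $N$ large. Choose a path $i_0,\dots,i_m=v$ in $D$ with $Q_{i_0}\ge N/n$.

Wait until $i_0$ is active. Its queue does not decrease meanwhile. With probability at least $c$ it then stays active for $N/(4n)$ time units, during which $i_1$ collects $cN$ packets. Now wait until $i_1$ is active, and continue along the path. Lemma 5.2 controls each wait, and w.h.p. $Q_D\le KN$ throughout.

Hence with probability at least $c$, by time $KN$, either $Y\ge N$ or the chain has reached a state as in the hypothesis, with $q=cN$ and a constant $b$. It follows that $\mathbb EY(KN)\ge c\,\ell(N)$. By (3),
$$\pi(N\le Q_D<2N)\le K\varepsilon N/\ell(N)\qquad\text{for all }N\ge N_0,$$
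where $N_0$ is a constant.

From a state with $Q_D<N_0$, with probability at least $c$ there are no arrivals in $[0,2]$ and the packets in $D$ need at most one time unit in total. Then $Y(2)\ge1$, so $\pi(Q_D<N_0)\le K\varepsilon$.

Summing over dyadic ranges gives $\pi(Q_D<N)\le K\varepsilon N^{1-\kappa}\log^aN$. This is at most $1/2$ when $N$ is a small multiple of the claimed bound. ∎

When checking the hypothesis we often make further steps of the same kind. Each takes time at most $Kq$, and with probability at least $c$ it either loses $cq$ time units or leads to a more convenient state. After changing $q$ and $b$ by constant factors, we may then assume that the chain starts in such a state. From now on, constants may depend on $b$.

### 5.3 Uncertainty of release times

The next lemma says that a loaded network can be shifted in time by a small multiple of $\sqrt q$ without much change to its law.

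**Lemma 5.4.** *Consider an isolated network in which every node that is initially active or free has at least $q$ packets. Let $T_0$ be the first release time and $\omega$ the trajectory from $T_0$ onward. Fix $\eta\le1/8$. Then $\mathbb P(T_0\le2\eta q)\le K\eta+o(1)$. For $0\le r\le\eta\sqrt q$, the laws of $(T_0-r,\omega)$ and $(T_0,\omega)$ are within total variation distance $K\sqrt\eta+o(1)$.*

*Proof.* Let $t=\eta q$. W.h.p. no node sends more than $q/2$ packets by time $2t$. While this holds, the first release occurs at rate at most $K/q$. This proves the first claim.

Consider the auxiliary process in which nodes never release and queues may become negative. It agrees with the network before $T_0$. Its activations depend only on the activation clocks, and w.h.p. they all occur before $t/2$. Given such activations, its state at time $t+r$ is a fixed function of independent Poisson numbers of arrivals and transmissions. Their means are at least $ct$ and exceed the means for $r=0$ by at most $r$.

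Poisson laws with means $\mu$ and $\mu+r$ are within distance $r/\sqrt\mu$, by Pinsker's inequality. So the laws of the network at times $t$ and $t+r$ are within distance $K\sqrt\eta+o(1)$. By the Markov property the same holds for the two futures. On $\{T_0>2t\}$, the time to the next release and the subsequent trajectory are $(T_0-t,\omega)$ and $(T_0-t-r,\omega)$ respectively. ∎

## 6. Analysis of general graphs

In Sections 6.1 to 6.3, the assumptions of Main result 1 are in force.

### 6.1 Geometry of a fully tied face

The point $\lambda^*$ lies in the relative interior of $F$. Let $H$ be the affine hull of $F$. Then
$$F=H\cap\mathbb R_+^V.\tag{4}$$
Indeed, if $y\in H\cap\mathbb R^V_+$ were not in $F$, the segment from $\lambda^*$ to $y$ would leave $F$ at a positive vector lying in a proper face of $F$.

Choose $w$ with $w\cdot x\le1$ on $\Lambda$ and equality exactly on $F$. This is possible, with $w\ge0$, because $\lambda^*$ is positive and $\Lambda$ is closed under lowering coordinates toward zero. If $w_j$ were zero, the unit vector $e_j$ would be parallel to $H$, and $F$ would be unbounded by (4).

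Thus $D=V$, and every efficient set is a *maximal* independent set. Every node belongs to an efficient set, since $\lambda^*$ is a convex combination of them.

The next lemma finds a clique whose nodes can replace each other, and which no other nodes can replace.

**Lemma 6.1.** *There is a non-empty clique $P$ such that, for every efficient set $S$ and every $i\in S\cap P$:*

*(a) $(S\setminus\{i\})\cup\{j\}$ is efficient for all $j\in P$;*

*(b) every efficient set that contains $S\setminus\{i\}$ meets $P$.*

*Proof.* Let $\bar e_i$ be the image of $e_i$ in the quotient space $\mathbb R^V/(H-H)$. The vector $w$ defines a linear functional on this space that is positive on every $\bar e_i$. The cone generated by the $\bar e_i$ is therefore pointed and has an extreme ray. Let $P$ be the set of nodes $i$ with $\bar e_i$ on this ray.

Take distinct $i,j\in P$, with $\bar e_i=\theta\bar e_j$, and an efficient set $S\ni i$. By (4), the vector $1_S-e_i+\theta e_j$ lies in $F\subset[0,1]^V$. Hence $\theta\le1$, and by symmetry $\theta=1$. So $j\notin S$, and this vector is an integral point of $F$, which proves (a). If $i$ and $j$ were not adjacent, $S\cup\{j\}$ would be independent, contradicting maximality.

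For (b), suppose that adding a set $Z$ to $S\setminus\{i\}$ gives an efficient set. Then $\sum_{z\in Z}\bar e_z=\bar e_i$. So $Z$ is non-empty, and $Z\subset P$ because the ray is extreme. ∎

Let $\Gamma$ be the set of nodes outside $P$ with a neighbor in $P$. It is non-empty, since $G$ is connected and not complete. Let $R=V\setminus(P\cup\Gamma)$ and fix $v\in P$. Call a set $S\subset R$ *full* if $S\cup\{v\}$ is efficient.

By (a) and maximality, every efficient set meets exactly one of $P$ and $\Gamma$. Those that meet $P$ are precisely the unions of a full set with one node of $P$. Full sets are maximal independent subsets of $R$.

The following lemma shows that no part of the network can stay in balance while the rest keeps its schedule.

**Lemma 6.2.** *Let $\emptyset\ne X\subsetneq V$ and let $S$ be efficient. There are real numbers $(f_i)_{i\in X}$ such that*
$$\sum_{i\in X}f_i\big(\lambda_i^*-1_{S'}(i)\big)=1$$
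*for every efficient set $S'$ that agrees with $S$ outside $X$.*

*Proof.* Let $y$ equal $\lambda^*$ on $X$ and $1_S$ outside $X$. Suppose $y\in H$. By (4), $y$ is a convex combination of efficient sets, and these must agree with $S$ outside $X$.

Any $i\in X$ belongs to one of them, say $S'$. The vector $1_{S'}+\lambda^*-y$ lies in $H$. It equals $1_{S'}$ on $X$ and $\lambda^*$ outside $X$, so it lies in $F$ by (4). Its $i$th coordinate is 1 and its coordinates outside $X$ are positive. Hence $i$ has no neighbor outside $X$. As $i\in X$ was arbitrary, this contradicts connectedness.

Therefore $y\notin H$. Take a linear functional $f$ that is constant on $H$ and satisfies $f(y-1_S)=1$. Then $f(y-1_{S'})=1$ for every efficient $S'$, and $y-1_{S'}$ vanishes outside $X$ when $S'$ agrees with $S$ there. ∎

### 6.2 Changes of schedule come in few bursts

Let $L=\log q$ and $\ell=\sqrt q/L^{6n+3}$. Fix $X_0\subsetneq V$ and $S_0\subset V\setminus X_0$. In the isolated network on $X_0$, call a time *bad* if the union of $S_0$ and the active set is not efficient. Let $\mathcal F$ be the set of bad times $u$ such that the bad times in $[0,u]$ have total length at most $\ell$.

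**Lemma 6.3.** *For small $\varepsilon$ and any initial state, w.h.p. $\mathcal F\cap[0,q^2]$ can be covered by $L^{3n+1}$ intervals of length $\ell$.*

*Proof.* Fix a small constant $\delta\in(0,1)$. W.h.p. the following two properties hold on $[0,q^2]$.

(i) $|\xi_i(s')-\xi_i(s)|\le\ell+\delta(s'-s)$ for all $i$ and all $s\le s'$.

(ii) For all $h\ge1$, in any interval of length $h$, each node makes at most $L$ releases that leave it with $h$ or more packets.

Property (i) follows from (2), applied at integer starting times. For (ii), it suffices to consider integers $h$ and intervals of length $3h$ with integer endpoints. The number of releases in question is then dominated by a Poisson variable of mean $3\bar\psi$. It exceeds $L$ with probability smaller than any power of $1/q$, so a union bound applies.

Assume (i) and (ii), and let $\zeta=\sup(\mathcal F\cap[0,q^2])$. We prove the following claim by induction on $k$.

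> If at most $k$ nodes change status in an open interval $J\subset[0,\zeta]$, then the status changes in $J$ can be covered by $L^{3k}$ intervals of length $\ell$.

This is clear if no node changes status or if $|J|\le\ell$. Otherwise let $X$ be the set of nodes that change status in $J$. The interval $J$ contains a time that is not bad, and this time supplies an efficient set $S$. Take $f$ from Lemma 6.2 and put $Z=\sum_{i\in X}f_iQ_i$. Only finitely many vectors $f$ are needed, so they are bounded by a constant.

For small $\varepsilon$, the drift of $Z$ is at least $3/4$ at the times in $J$ that are not bad, and at least $-K$ at the others. If $\delta$ is small enough, (i) gives
$$Z(s')-Z(s)\ge\tfrac12(s'-s)-K\ell\qquad\text{for } s\le s'\text{ in }J.$$
Let $s^*$ minimize $|Z|$ on $J$. Then $|Z(s)|\ge|s-s^*|/4-K\ell$ on $J$. So there are constants $c_2$ and $K_2\ge4/c_2$ such that, at any time in $J$ at distance $d\ge K_2\ell$ from $s^*$, some node of $X$ has at least $c_2d$ packets.

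Remove $[s^*-K_2\ell,\,s^*+K_2\ell]$ from $J$. Cut the rest into at most $KL$ pieces, so that a piece at distance $d$ from $s^*$ has length at most $c_2d/8$. By (i), a queue changes by at most $c_2d/4+\ell\le c_2d/2$ within such a piece. Hence one node of $X$ has at least $c_2d/2$ packets throughout the piece. By (ii), that node changes status at most $2L+1$ times there.

Cutting again at these times leaves at most $KL^2$ cut points and $KL^2$ open intervals. In each of these intervals at most $k-1$ nodes change status. The number of covering intervals is thus at most $K+KL^2(1+L^{3k-3})\le L^{3k}$, which proves the claim.

Finally, every point of $\mathcal F$ lies at most $\ell$ after time 0 or after a status change. The claim for $J=(0,\zeta)$ gives a cover by $2(L^{3n}+2)\le L^{3n+1}$ intervals. ∎

### 6.3 Proof of Main result 1

We check the hypothesis of Proposition 5.3 for the node $v\in P$, with $\kappa=1/2$ and $a=6n+3$.

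With probability at least $c$, node $v$ stays active for $q/4$ time units and keeps $q/2$ packets. During this period the nodes of $\Gamma$ can only be active in lost time. So w.h.p. either $cq$ time units are lost, or each node of $\Gamma$ ends up with $cq$ packets. We may therefore assume that at time 0 node $v$ is active, every node of $\Gamma\cup\{v\}$ has at least $q$ packets, and $\|Q\|\le bq$.

Let $T$ be the first time at which a node of $\Gamma$ is active, and let $u$ be such a node. Put $t=K_1bq$. By Lemma 5.2, w.h.p. $T\le t$ or $Y(t)\ge q$. Since $Q_u(T)\ge q$, w.h.p. $u$ stays active on $[T,T+\ell]$.

Consider the isolated networks on $P$ and on $R$. They are independent, and they agree with the true network on $[0,T]$. Define $\mathcal F_P$ and $\mathcal F_R$ as in Section 6.2, taking for $S_0$ a fixed full set and $\{v\}$ respectively. A time is then bad for $P$ when $P$ is idle, and bad for $R$ when its active set is not full. Before $T$, every bad time is lost.

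*First step: little loss requires a near-coincidence.* Suppose that $u$ stays active on $[T,T+\ell]$ and that $Y(T+\ell)<\ell$. At some time $s\in[T,T+\ell]$ the true active set $S$ is efficient. It contains $u$, so it does not meet $P$. We show that $\mathcal F_P$ and $\mathcal F_R$ both meet $[T,s]$.

A node that is active at time $T$ makes its next release at the same time in the true and in the isolated network, since this time depends only on its own clocks and coins. Now either $P$ is idle at time $T$, or its active node releases in $(T,s]$. The corresponding time belongs to $\mathcal F_P$.

If the active set of $R$ at time $T$ is not full, then $T\in\mathcal F_R$. If it is full, then it is not contained in $S$, by Lemma 6.1(b). So one of its nodes releases in $(T,s]$. Before the first such release no node activates in the isolated network on $R$, because full sets are maximal. That release leaves a set that is not full, and its time belongs to $\mathcal F_R$.

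*Second step: near-coincidences are unlikely.* Let $E_r$ be the event that $|s_1-r-s_2|\le\ell$ for some $s_1\in\mathcal F_P$ and some $s_2\in\mathcal F_R\cap[0,2t]$. Lemma 5.4 applies to the network on $P$, where $v$ blocks all other nodes, and $\mathcal F_P-T_0$ is a function of $\omega$. By independence,
$$\mathbb P(E_0)\le\mathbb P(E_r)+K\sqrt\eta+o(1)\qquad\text{for }0\le r\le\eta\sqrt q .$$
By Lemma 6.3, w.h.p. the set of those $r$ for which $E_r$ holds has length at most $4\ell L^{6n+2}=4\sqrt q/L$. Averaging over $r$ gives $\mathbb P(E_0)\le K\sqrt\eta+o(1)$, which is at most $1/2$ for small $\eta$ and large $q$.

The two steps give $\mathbb P(Y(2t)\ge\ell)\ge1/2-o(1)$, and Proposition 5.3 completes the proof. ∎

### 6.4 Proof of Main result 2

Take $w=(1_C+1_{C'})/2$, so that time is lost exactly when $C$ or $C'$ is idle. Let $C\setminus C'=\{v\}$ and $B=C'\setminus C$. Then $\lambda^*(B)=\lambda_v^*<1$. We check the hypothesis of Proposition 5.3 with $\ell(q)=\sqrt q$. Let $t_0=Q_v(0)/(1-\lambda_v)$ and $J=[t_0,t_0+\sqrt q]$.

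We first show that for each $\eta'>0$ there is a $c'>0$ such that, for large $q$ and all $t\in J$,
$$\mathbb P\big(v\text{ is active on }[0,t]\text{ and }Q_v(t)\le\eta'\sqrt q\,\big)\ge c'.\tag{5}$$
Consider the random walk that $Q_v$ follows if it never releases. By the central limit theorem, it lies in $[\eta'\sqrt q/2,\eta'\sqrt q]$ at time $t$ with probability bounded below. Its drift is negative, so the probability that it returns to this interval after falling below $\eta'\sqrt q/4$ is $o(1)$. It visits each level $O(1)$ times on average, so the probability of a release at or above that level is at most $K\sum_{x\ge\eta'\sqrt q/4}\psi(x)=o(1)$. This proves (5).

Now run the other nodes as if $v$ stayed active forever. This process is independent of the clocks and coins of $v$, and it agrees with the true one until $v$ releases. Let $m=\lfloor\eta\sqrt q\rfloor$. The drift of $\sum_{j\in B}\min(Q_j,m)$ is at most $\lambda(B)$. It is at most $\lambda(B)-1$ when $B$ has an active node with at most $m$ packets. The expected time in $J$ spent in the latter situation is therefore at most $\lambda(B)\sqrt q+nm$, which is at most $(1-2c)\sqrt q$ for small $\eta$. Two cases remain.

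* The expected idle time of $B$ in $J$ is at least $c\sqrt q$. If $v$ is active throughout $J$, it blocks $C\cap C'$ and this time is lost. By (5) and independence, the expected loss is of order $\sqrt q$.
* For some $t\in J$, with probability at least $c$, a node of $B$ is active at time $t$ with more than $m$ packets. With probability bounded below, the event in (5) also holds and that node stays active for a further $m/4$ time units, blocking $C\cap C'$. By (1), w.h.p. $v$ is inactive for at least $(1-\lambda_v)m/4-2\eta'\sqrt q$ of these time units. They are lost, and for small $\eta'$ their number is of order $\sqrt q$. ∎

### 6.5 Proof of Main result 4

Take $w=1_{\{2,3\}}$ and $v=2$. We check the hypothesis of Proposition 5.3 with $\ell(q)=q^{2-\beta}$.

Let node 2 hold the medium until node 1 has $cq$ packets. Then wait until node 2 releases, using Lemma 5.2 with $j=3$. With probability at least $c$, node 1 now activates and stays active for $4t$ time units, where $t=cq$. Measure time from this activation. Meanwhile nodes 3 and 4 form an isolated network, independent of node 1. W.h.p. $Q_3\le Kq$ throughout, and all the time during which node 3 is inactive is lost.

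Node 4 is served only in lost time. So w.h.p. either $\lambda_4t/4$ time units are lost by time $t$, or $Q_4(t)\ge\lambda_4t/2$. Consider the second case. While $Q_3\le Kq$, an active node 3 releases at rate at least $cq^{-\beta}$. So with conditional probability at least $cq^{1-\beta}$, it is inactive at some time in $[t,2t]$. At the first such time, node 4 is active or free and still has at least $\lambda_4t/2$ packets. With probability at least $c$ it then holds the medium for $\lambda_4t/8$ time units. The expected loss is at least $cq^{2-\beta}$. ∎

## 7. Analysis of cographs

Every cograph is built from single nodes by repeatedly taking the disjoint *union* or the *join* of two graphs, where a join adds all edges between the two [5]. Fix such a construction of $G$. The vertex sets that occur in it are called *blocks*, and they form a binary tree. We use three elementary facts.

* A node outside a block is adjacent to all of the block or to none of it.
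* The root $V$ is a join, because $G$ is connected.
* A maximal clique that meets a block meets both children if the block is a join, and exactly one child if it is a union.

A block is *closed* if it has an active neighbor outside it, and *open* otherwise. An open block is *busy* if it contains an active node, and *free* otherwise. Thus a block is free exactly when all its nodes are free. While a block is busy, it evolves as an isolated network.

### 7.1 A tie forces quadratic growth

Suppose there are two tight cliques. Descend the tree from the root, always to a child that both cliques meet and in which they differ. The descent stops at a union $U=M\cup M'$, in which one clique $C$ has the part $A\subset M$ and the other has the part $B\subset M'$.

Exchanging $A$ and $B$ produces two cliques whose $\lambda^*$-weights sum to 2, so both are tight. In particular $C'=(C\setminus A)\cup B$ is tight. Since the root is a join, there is a node $v\in C\setminus A$, and it is adjacent to all of $U$.

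We check the hypothesis of Proposition 5.3 for $w=(1_C+1_{C'})/2$, this node $v$ and the function $\sqrt q$. Let $v$ hold the medium, and then wait until a node of $U$ activates. By symmetry between $M$ and $M'$, we may thus assume that at time 0 every node of $U$ has at least $q$ packets, a node of $M$ is active, and $Q_D\le bq$.

Let $T$ be the first time at which $U$ is free, and let $t=K_1bq$. By Lemma 5.2 with $j=v$, w.h.p. $T\le t$ or $Y(t)\ge q$. Until $T$, the blocks $M$ and $M'$ evolve as independent isolated networks.

Fix a small $\eta$, and put $s=\eta\sqrt q$ and $m=\lfloor\eta^2\sqrt q\rfloor$. In the isolated network on $M$, with first release time $T_0$, let $\mathcal F$ be the set of times $u\ge T_0$ at which $M$ is free and $Y_A(u)-Y_A(T_0)\le m$. Define $\mathcal F'$ in the same way from $M'$ and $B$.

We have $T\ge T_0$. By Lemma 5.4, $M'$ has had an active node before $T_0$, except with probability $K\eta+o(1)$. Outside this exception, $Y(T)\le m$ implies $T\in\mathcal F\cap\mathcal F'$. It therefore suffices to show that $\mathcal F\cap\mathcal F'\cap[0,t]$ is empty with probability at least $1/2$.

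*A cover of $\mathcal F$.* Define
$$\chi'=\inf\{u\ge T_0:Y_A(u)-Y_A(T_0)>m\},\qquad \chi=\chi'\wedge\inf\{u\ge T_0:Q_A(u)\le m\}.$$
Cover $\mathcal F\cap[0,2t]$ by $[\chi,\chi']$ and by the maximal intervals in $[T_0,\chi\wedge2t]$ during which $M$ is free. Optional stopping in (1) gives $\mathbb E(\chi'-\chi)\le Km$.

For $z>m$, let $f(x)=\sum_{m<k\le x\wedge z}1/k$, so that $0\le f\le\log(z/m)$. On $[T_0,\chi)$ the drift of $f(Q_A)$ is at most
$$-(1-\lambda(A))\,\frac{1\{Q_A\le z\}}{Q_A}+\frac{1\{A\text{ is idle}\}}{m}.$$
Hence, for any deterministic interval $J$ of length $z$,
$$\mathbb E\int_{J\cap[T_0,\chi)}\frac{du}{Q_A(u)}\le K\big(1+\log(z/m)\big).$$
By Lemma 5.1, the same bound holds for the expected time during which $M$ is free in $J\cap[T_0,\chi)$. Free intervals end at a bounded rate, so it also holds for the expected number of them that start there.

Taking $z=2t$ shows that the cover has expected total length at most $Km$ for large $q$. Taking $z=s$ shows that any fixed interval of length $s$ contains on average at most $K\log(1/\eta)$ of its left endpoints. The same holds for $\mathcal F'$.

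*Shifting.* For closed intervals $J$ and $J'$ with left endpoints $p$ and $p'$, we have $J'-J=(J'-p)\cup(p'-J)$. Sum over all pairs of covering intervals and use independence. The set of $r\in[0,s]$ for which $\mathcal F'-r$ meets $\mathcal F\cap[0,t]$ then has expected length at most $Km\log(1/\eta)$. Applying Lemma 5.4 to $M'$ and averaging over $r$ gives
$$\mathbb P\big(\mathcal F\cap\mathcal F'\cap[0,t]\ne\emptyset\big)\le K\sqrt\eta+K\eta\log(1/\eta)+o(1).$$
This is at most $1/2$ for small $\eta$ and large $q$. Hence $\mathcal B\ge c/\varepsilon^2$.

### 7.2 Growth is at most quadratic

For a block $M$, let $W_M$ and $\rho_M$ be the maxima of $Q_S$ and of $\lambda(S)$ over the cliques $S\subset M$. They add over a join and take the maximum over a union. On complete multipartite graphs, $W_V$ is the Lyapunov function used in [8]. We have $\rho_V=\rho$, and $\rho_M\le1-c$ for $M\ne V$.

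Let $O_M(t)$ be the time during which $M$ is open in $[0,t]$. In the isolated network on $M$ it equals $t$. Define
$$\Delta_M(t)=W_M(t)-W_M(0)-\rho_Mt+O_M(t),\qquad\Delta_M^*(t)=\sup_{u\le t}\Delta_M(u).$$
Let $T_M$ and $\tau_M$ be the first times at which $M$ is free and empty, respectively.

**Proposition 7.1.** *The following hold for every block $M$ and all $t\ge1$.*

*(A) If $W_M(0)\ge8nt$, then $\|\Delta_M^*(t)\|_2\le K\sqrt t$, both in the whole network and in the isolated network on $M$.*

*(B) If $M\ne V$, then $\|\Delta_M^*(\tau_M)\|_2\le K\sqrt{W_M(0)}$ in the isolated network on $M$.*

*(C) If $M$ is busy at time 0, then $\|\Delta_M^*(t\wedge T_M)\|_2\le K\sqrt t$.*

*Proof.* We prove three implications and then argue by induction on the tree.

*(C) implies (A).* Split time into maximal *phases* during which $M$ is free, busy or closed. Every second phase is free. Take $i\in M$ with $Q_i(0)\ge8t$, and let $\zeta=t\wedge\inf\{u:Q_i(u)<4t\}$.

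By the capture property, a free phase that starts before $\zeta$ is followed, with probability at least $c$, by a busy phase of length at least $t$. So the $k$th phase starts before $\zeta$ with probability at most $K(1-c)^k$.

Given the past, the largest increase of $\Delta_M$ from the start of such a phase, over its first $t$ time units, has $L^2$ norm at most $K\sqrt t$. For a busy phase this is (C). In a closed phase, the increase is bounded by the maximum of finitely many centered arrival processes. In a free phase we must add the length of the phase, which is dominated by an exponential variable of rate $\nu_i$.

Minkowski's inequality now gives $\|\Delta_M^*(\zeta)\|_2\le K\sqrt t$. Finally, $\mathbb P(\zeta<t)\le e^{-ct}$, and $\Delta^*_M(t)$ is at most $t$ plus the number of arrivals. So the event $\{\zeta<t\}$ contributes at most $K$.

*(A) for the isolated network implies (B).* Let $\gamma=1-\rho_M$. Put $t_0=0$, $x_k=W_M(t_k)$ and $t_{k+1}=t_k+\max(1,x_k/(8n))$. Write $\mathbb E_k$ for the expectation given the past at $t_k$, and let $Z_k$ be the supremum of $\Delta_M-\Delta_M(t_k)$ on $[t_k,t_{k+1}]$.

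Then $\mathbb E_kZ_k^2\le K(1+x_k)$, by (A) if $x_k\ge8n$ and trivially otherwise. Also $x_{k+1}\le(1-\gamma/(8n))x_k+Z_k$. Squaring, and applying the inequality of arithmetic and geometric means to the term of order $(1+x_k)^{3/2}$, gives
$$\mathbb E_kx_{k+1}^2\le x_k^2-c\gamma(1+x_k)^2+K(1+x_k)/\gamma.\tag{6}$$
This holds for $M=V$ too.

For $M\ne V$, the right side of (6) is at most $(1-c)x_k^2+K$. From any bounded set of states, $M$ empties within one time unit with probability bounded below. So for a large constant $K'$, the conditional mean of $(x_k^2+K')1\{\tau_M>t_k\}$ shrinks by a factor $1-c$ at each step. For $x_0\ge1$ we get $\mathbb E[x_k^2;\tau_M>t_k]\le K(1-c)^kx_0^2$, and therefore
$$\|\Delta_M^*(\tau_M)\|_2\le K\sum_k\mathbb E[x_k;\tau_M>t_k]^{1/2}\le K\sqrt{x_0}.$$

*(A) for the isolated network and (B) imply (C).* Use (A) if $W_M(0)\ge8nt$ and (B) otherwise. In the isolated network this gives
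$$\|\Delta_M^*(t\wedge\tau_M)\|_2\le K\sqrt t,\tag{7}$$
and (C) follows because $T_M\le\tau_M$.

*Induction.* For a single node, (C) follows from (2). In a busy phase of a join, one child is busy, the other is closed, and $\Delta_M$ is the sum of their two processes. So (C) passes from the children to a join.

For a union with children $M_1$ and $M_2$, it suffices to prove (A) in the isolated network. For $u\le t$,
$$\Delta_M(u)=\max_{j=1,2}\big[W_{M_j}(u)-W_M(0)+(1-\rho_M)u\big].$$
If $u\le\tau_{M_j}$, the $j$th term is at most $\Delta_{M_j}(u)$, which is controlled by (7). If $u>\tau_{M_j}$, it is at most the number of arrivals in $[0,t]$ minus $7nt$. The positive part of this quantity has $L^2$ norm at most $K\sqrt t$. ∎

Now apply (6) with $M=V$ and $\gamma=\varepsilon$, starting from the empty state. The step $t_{k+1}-t_k$ is of order $1+x_k$, and $\mathbb E_k\int_{t_k}^{t_{k+1}}\|Q\|\,du\le K(1+x_k)^2$. Sum over the indices $k$ with $t_k<t$. The last of these steps ends at an expected time of at most $Kt$. Hence
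$$\frac1t\,\mathbb E\int_0^t\|Q(u)\|\,du\le K/\varepsilon^2\qquad\text{for all }t\ge1.$$
An irreducible chain with this property is positive recurrent, and Fatou's lemma gives $\mathcal B\le K/\varepsilon^2$.

### 7.3 Without a tie, growth is linear

Suppose $C$ is the only tight clique. Consider a union $U=M\cup M'$ that meets $C$, with $A=C\cap U\subset M$. Replacing $A$ in $C$ by any clique of $M'$ gives a clique that is not tight. So there is a constant $\theta<1$ such that $\rho_{M'}\le\theta\lambda(A)-c$ for all such $U$. Define
$$Z_U=W_{M'}-\theta Q_A.$$
A large value of $Z_U$ means that $M'$ may outlast $M$. We first show that this is rare, using the exponential drift method of Hajek [9].

**Lemma 7.2.** *For $k\ge0$, $\pi(Z_U>k)\le K\varepsilon e^{-ck}$.*

*Proof.* The clique $A$ is served only while $M'$ is open. By (1) and Proposition 7.1(A), if $W_{M'}(0)\ge8nt$, then
$$\mathbb E[Z_U(t)-Z_U(0)]\le(\rho_{M'}-\theta\lambda(A))t-(1-\theta)\mathbb EO_{M'}(t)+K\sqrt t .$$
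Fix a constant $t$ for which this is at most $-1$. The absolute increment of $Z_U$ is bounded by a Poisson number of clock rings. So for a small constant $\delta>0$, from every state,
$$\mathbb Ee^{\delta Z_U(t)}\le(1-c)\,e^{\delta Z_U(0)}+Ke^{-\delta\theta Q_A(0)},$$
where the last term covers the states with $W_{M'}<8nt$. Iterating and using Fatou's lemma gives $\mathbb E_\pi e^{\delta Z_U}\le K\,\mathbb E_\pi e^{-\delta\theta Q_A}$.

It remains to show that $\pi(Q_A=x)\le K\varepsilon$ for every $x$. Nodes of $A$ activate only when $C$ is idle, which has probability $\varepsilon$. So activations and releases in $A$ occur at a stationary rate of at most $K\varepsilon$. Between two of them, $Q_A$ is a random walk with drift $\lambda(A)$ or $\lambda(A)-1$. Both drifts are bounded away from zero, so it spends an expected time of at most $K$ at level $x$. ∎

Let $\Phi_M(t)$ be the time during which $M$ is free in $[0,t]$. Fix $\theta'\in(\theta,1)$ with $\theta'\ge1/2$. Suppose that $S\subset M$ is a clique with $Q_S(0)=x$, that $t\le Kx$, and that $(1-\lambda(S))t\le\theta'x$. By (1) and Chebyshev's inequality, $\mathbb E[1/(1+Q_S(u))]\le K/(1+x)$ for $u\le t$. Lemma 5.1 then gives
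$$\mathbb E\Phi_M(t)\le K.\tag{8}$$
This holds for every block $M$, whether isolated or not.

**Lemma 7.3.** *For $U=M\cup M'$ as above, every $k\ge1$, every $t$ and every initial state,*
$$\mathbb E\Phi_M(t)\le\mathbb E\int_0^t1\{Z_U>k\}\,du+Kk\,\big(1+\mathbb E\Phi_U(t)\big).$$

*Proof.* We begin by showing that the isolated network on $M'$, started empty, is empty at any given time $u$ with probability at least $c$. We have
$$(1-\rho_{M'})\tau_{M'}\le W_{M'}(0)+\Delta^*_{M'}(\tau_{M'}).\tag{9}$$
By Proposition 7.1(B), the length of an excursion from the empty state therefore has a bounded second moment. So the probability that one excursion covers $[u-h,u]$ is at most $\int_h^\infty Kr^{-2}dr\le1/2$, for a large constant $h$. Once the network is empty, it stays so for $h$ time units with probability at least $e^{-nh}$.

Next, start from a state in which $M$ is free and $Z_U\le k$. We claim that with probability at least $c$, the block $U$ becomes free while $\Phi_M\le K_3k$, for a constant $K_3$. Until $U$ is free, $M$ and $M'$ evolve as independent isolated networks, so we may argue with these.

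Let $x=Q_A(0)$ and $t'=\theta'x/(1-\lambda(A))$. We have $W_{M'}(0)\le\theta x+k$ and $\rho_{M'}\le\lambda(A)$. By (9) and Proposition 7.1(B), there is a constant $K_4$ such that $\tau_{M'}\le t'+K_4k$ with probability at least $1/2$. By (8), $\Phi_M(t')\le K$ with probability at least $1/2$.

Let $s$ be the first time after $t'+K_4k$ at which $M$ is free. It is finite and independent of $M'$. On the second event, $\Phi_M(s)\le K+K_4k$. Given the trajectory of $M$, the block $M'$ is empty at time $s$ with probability at least $c$. This proves the claim.

Finally, start a *trial* whenever $M$ is free, $Z_U\le k$ and no trial is running. End it when $\Phi_M$ has grown by $K_3k+1$. A free block $U$ stays free for one time unit with probability at least $c$. So by the claim, each trial increases $\Phi_U$ by at least 1 with conditional probability at least $c$. All but the last of the trials started before $t$ end before $t$. Their expected number is therefore at most $K(1+\mathbb E\Phi_U(t))$. The trials cover all the time during which $M$ is free and $Z_U\le k$. ∎

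We can now complete the proof of Main result 3. Let $X=Q_C$, which has a finite stationary mean by Section 7.2. Balancing crossings of each level gives $\rho\,\pi(X=x)=\pi(X=x+1,\ C\text{ not idle})$. Multiplying by $x+1$ and summing yields
$$\varepsilon\,\mathbb E_\pi X=\rho+\mathbb E_\pi[X;\ C\text{ idle}].\tag{10}$$
This is the Fuhrmann–Cooper identity [7], as used in [2]. It gives $\mathcal B\ge\rho/\varepsilon$ at once.

When $C$ is idle, one of its nodes is free. To see this, descend from the root through open blocks that meet $C$, choosing at each join a child whose sibling has no active node. Hence $Y_C\le\sum_{i\in C}\Phi_{\{i\}}$. Moreover, a child of a join is free exactly when the join is free.

For $j\ge0$, put $y=2^j/\varepsilon$, $t=y/16$ and $E_j=\{y/2\le X(0)\le4y\}$. By (8), $\mathbb E_\pi[\Phi_V(t);E_j]\le K\pi(E_j)$. Apply Lemmas 7.3 and 7.2 at each of the at most $n$ unions between a node of $C$ and the root. For every $k\ge1$, this gives
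$$\mathbb E_\pi[Y_C(t);E_j]\le Kk^n\big(\pi(E_j)+2^je^{-ck}\big).$$
Outside $E_j$, the process $X$ visits $[y,2y)$ before time $t$ with probability at most $e^{-cy}$. By stationarity,
$$t\,\pi(C\text{ idle},\ y\le X<2y)\le Kk^n\big(\pi(E_j)+2^je^{-ck}\big)+te^{-cy}.$$
Take $k$ to be a large constant multiple of $j+1$, and sum over $j$. The range $X<1/\varepsilon$ contributes at most 1 to the last term of (10), so
$$\mathbb E_\pi[X;\ C\text{ idle}]\le K+K\sum_{j\ge0}(j+1)^n\pi(E_j)\le K+K\sqrt{\varepsilon\,\mathbb E_\pi X}.$$
Together with (10), this gives $\mathbb E_\pi X\le K/\varepsilon$.

Every node outside $C$ lies in the child $M'$ of some union $U$ that meets $C$. Its queue is thus at most $X+Z_U^+$, and Lemma 7.2 gives $\mathcal B\le K/\varepsilon$. With Sections 7.1 and 7.2, this proves Main result 3. ∎

### 7.4 Proof of Corollary 4.1

A complete graph is a cograph with a single maximal clique, so sufficiency follows from Main result 3.

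Conversely, suppose that $\mathcal B=O(1/\varepsilon)$ in every direction. Fix a direction, a vector $w$ as in (3), and a node $i$ with $w_i>0$. Node $i$ activates only in lost time, so by (3) it releases at a stationary rate of at most $K\varepsilon$. By Markov's inequality, $\pi(\sigma_i=1,\ Q_i\le K'/\varepsilon)\ge\lambda_i/2$ for a large constant $K'$. Since $\psi$ is non-increasing, $\psi(\lfloor K'/\varepsilon\rfloor)\le K\varepsilon$ for all small $\varepsilon$. So $\psi$ is aggressive, and Main result 1 forces $G$ to be complete. ∎

## 8. Broader implications

Lingering does not depend on the symmetry, the slotted time or the bipartite structure of the model in [13]. Under an aggressive rule, every connected non-complete graph has directions in which the backlog is at least nearly quadratic. These include standard benchmarks, such as uniform load on a grid or on a switch. On cographs, the order of growth is the same for all aggressive rules and all constant activation rates, so tuning them cannot remove the effect.

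Three questions remain open. First, we do not know whether the logarithmic factor in Main result 1 is ever needed; it is not needed under the assumptions of Main result 2 or 3. Second, outside cographs we prove only lower bounds, so we do not decide when the backlog is quadratic, larger, or infinite. Third, we do not know whether two intersecting tight cliques always force a quadratic backlog on a general graph. When the direction is not fully tied, nodes with spare capacity may pass information from one clique to the other, and the independence used in Section 6.3 is lost.
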